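# Per-Link Delay Guarantees Independent of Network Size in Arbitrary Bounded-Degree Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph partitioning yields scheduling policies that approximate the maximum throughput region arbitrarily closely, with guarantees that do not deteriorate as the network grows. It applies, however, only to networks that can be cut into small pieces. We show that size-independent delay needs no such structure. We consider single-hop traffic, initially empty queues, and any network in which each link interferes with at most $\Delta$ others.

First, we give a memoryless policy with no parameters that attains the maximum throughput region. Under adversarial traffic with load $1-\epsilon$ and burstiness $\sigma$, it keeps every queue below $O(\Delta^5(\sigma+1)/\epsilon^2)$. Second, we give a policy that confines overloads without knowing which links cause them. For bounded arrivals that are conditionally independent across links, with unknown and time-varying rates at load $1-\epsilon$, the delay of every link at every time has an exponential tail. The scale of this tail is polynomial in $\Delta/\epsilon$ and the arrival bound, and is independent of the network size. Both policies are centralized and solve maximum weight scheduling problems.

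Finally, for i.i.d. bounded arrivals and pairwise interference, we obtain size-independent long-run average queue lengths with one control bit per link per slot, after a transient that may be very long.

## I. INTRODUCTION

A scheduling policy for a large wireless network is useful only if its guarantees survive as the network grows. Sarkar and Ray [1] obtained such guarantees by graph partitioning. Their policies shut down a small, changing set of links and schedule the remaining components separately. In trees, graphs with short cycles only, and geometric graphs, this attains a fraction $1-\epsilon$ of the maximum throughput region in a computation time that does not depend on the number $N$ of links. They closed by asking about delay, and later work used partitioning to obtain size-independent delay as well [3]–[5].

These results need a network that falls into pieces of bounded size when a small fraction of its links is removed. An expander has no such partition. In an arbitrary bounded-degree network, maximum weight scheduling [2] bounds the queue length *averaged over links* independently of $N$. For unknown rates near capacity, the bounds we know of that hold for *every* link at all times grow at least like $\log N$. We ask whether this growth is necessary, and show that it is not.

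There are two obstacles.

- A schedule that is best for the whole network can neglect the same small group of links again and again.
- With random arrivals, some links of a large network are always overloaded. A scheduler that does not know the rates cannot tell which, and may pass their excess on to other links.

We remove the first obstacle in Section IV, with a variant of maximum weight scheduling. Under adversarial arrivals of bounded burstiness, it bounds every queue independently of $N$ (Theorem 1).

We remove the second in Section V. We give an admission rule that sees only the demands, and rejects a link only if it lies in a connected set with a substantial fraction of overloaded links (Theorem 2). This holds simultaneously for every rate vector at load $1-\epsilon$ against which overload might be measured.

Combining the two gives our main result (Theorem 4). Suppose the arrivals are at most $\alpha$ per slot and are independent across links given the past. Their rates may be unknown and may change adversarially in every slot, subject to load $1-\epsilon$. Then the delay $\tau_l(t)$ of every link $l$ at every time $t$ satisfies

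$$P\big(\tau_l(t)>(4+k)W\big)\le 2e^{-k},\qquad W=O\big(\alpha^3\Delta^6\epsilon^{-5}\log(\Delta/\epsilon)\big).$$

For independent arrivals and a larger $W$, still independent of $N$, a link with bounded arrivals keeps this guarantee even when the others have heavy tails.

These two policies are centralized. In Section VI we give an INFORMATION(1) policy, in the terminology of [1], in which each link hears only from its interferers. It needs i.i.d. arrivals and pairwise interference, and its size-independent guarantee holds only in the long run.

We now describe the ideas. Since interference is local, a schedule of maximum weight for $w$ is nearly optimal for every weight vector whose ratios across interfering links resemble those of $w$. This is true even for vectors concentrated on a tiny part of the network. We choose $w$ so that every serious bottleneck is such a vector. For admission, we show that an infeasible demand has a certificate of infeasibility whose weights lie in a bounded range. In a minimal certificate, the total weight decays geometrically with the distance from the overloaded links. These links must therefore be close to each other, which is unlikely when they are independent.

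## II. RELATED LITERATURE

Tassiulas and Ephremides [2] characterized the maximum throughput region and attained it by maximum weight scheduling. Drift arguments bound the total backlog of this policy, and hence the network-wide mean delay [6]. Exponential weights [8] control the largest queue at the cost of a factor $\log N$. Neely, Modiano and Cheng [7] obtained logarithmic delay in switches by serving frames and setting overflow aside. We use the same frame structure, but replace the union bound over links with a local admission rule.

If the rates are known, a static randomized policy gives size-independent per-link mean delay. Fixed rates can be learned in order $\log N$ slots. Neither approach covers rates that keep changing.

Size-independent delay near capacity was obtained by partitioning for polynomial growth and minor-free networks [3], and for geometric networks [4], [5]. Queue-based random access is throughput optimal in arbitrary networks with constant work per slot [11], but has no size-independent delay bound. Under maximum weight scheduling, a heavy-tailed flow gives infinite mean delay to the flows that conflict with it [9]. Shah, Tse and Tsitsiklis [10] showed that, under a standard complexity assumption, polynomial computation and polynomial delay are incompatible for general interference graphs. We accordingly do not expect our centralized policies to be efficient in general.

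We borrow several ideas. Weights that depend on other queues appear in [12], [13]. Discarding one residue class of weight scales is a standard shifting argument, used for example in [14]. Counting connected clusters of faults is the method behind threshold theorems for sparse codes [15]. There, distinct clusters can be corrected independently, whereas schedules for neighboring regions cannot be combined without loss. Lemmas 3 and 4 deal with this loss. The retry rule in Section VI follows [16].

## III. SYSTEM MODEL

Time is slotted, and $E$ is a set of $N$ links. The family $\mathcal X$ of feasible schedules is closed under subsets and contains every single link. An *interference graph* $H$ on $E$, of maximum degree at most $\Delta\ge2$, has the following property.

**Locality.** If $X,Y\in\mathcal X$ are disjoint and no link of $X$ is adjacent to a link of $Y$, then $X\cup Y\in\mathcal X$.

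In the *pairwise* model, $\mathcal X$ consists of the independent sets of $H$. This includes the primary and secondary models of [1] on any topology of bounded degree. Cumulative interference of bounded range also satisfies locality.

Adjacency, distance and connectivity refer to $H$. We write $\Gamma[S]$ for $S$ together with its neighbors. We assume that every link has a neighbor, attaching an idle dummy link if necessary.

Let $\Lambda$ be the convex hull of the indicator vectors $1_X$, $X\in\mathcal X$. This is the closure of the maximum throughput region [2], and it is closed downward in the nonnegative orthant. For $w\ge0$, let

$$w(S)=\sum_{l\in S}w_l,\qquad m(w)=\max_{X\in\mathcal X}w(X)=\max_{x\in\Lambda}\langle w,x\rangle .$$

Since $H$ can be colored with $\Delta+1$ colors, $\mathbf 1/(\Delta+1)\in\Lambda$. Hence, for $a,c\ge0$,

$$x\in a\Lambda\ \Longrightarrow\ x+c\mathbf 1\in\big(a+c(\Delta+1)\big)\Lambda. \tag{1}$$

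Let $A(t)$ be the vector of arrivals in slot $t$, and let $A[s,t)$ be the sum over slots $s,\dots,t-1$. If $X(t)$ is scheduled, the queue lengths evolve as

$$Q(t+1)=\big(Q(t)-1_{X(t)}\big)_++A(t),\qquad Q(0)=0.$$

Let $D(t)$ be the vector of actual departures. Each link sends its packets in order of arrival. The *delay* $\tau_l(t)$ is the number of slots after $t$ until all packets that arrived at $l$ up to slot $t$ have left. Note that $Q_l(t+1)\le\tau_l(t)$.

Throughout, $0<\epsilon<1$ and $\alpha\ge1$.

**Definition 1.** The arrivals are *$(\sigma,\epsilon)$-bounded* if for all $s<t$ there is $x\in\Lambda$ with $A[s,t)\le(1-\epsilon)(t-s)x+\sigma\mathbf 1$.

**Definition 2.** The arrivals are *$(\alpha,\epsilon)$-independent* if, conditioned on the history before slot $t$, the variables $A_l(t)$, $l\in E$, are independent, lie in $[0,\alpha]$, and have a mean vector $\lambda(t)\in(1-\epsilon)\Lambda$. The vector $\lambda(t)$ may depend on that history.

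## IV. A MEMORYLESS POLICY WITH SIZE-INDEPENDENT QUEUE LENGTHS

For an edge $e=\{u,v\}$ of $H$, write $w_e=(w_u,w_v)$, and let $|w_e|$ be its Euclidean length. Define

$$h(w)=\sum_e|w_e|,\qquad V(Q)=\max\{\langle z,Q\rangle:\ z\ge0,\ h(z)=1\}.$$

For $w\ge0$ we have

$$\|w\|_1/\sqrt2\le h(w)\le\Delta\|w\|_1,\qquad \max_l Q_l\le\Delta V(Q). \tag{2}$$

We refer to the following policy as LNMW.

> **LOCALLY-NORMALIZED-MAX-WEIGHT**
>
> In each slot, let $R=V(Q)+1$. Let $w$ minimize $Rh(w)-\langle w,Q\rangle-\sum_l\ln w_l$ over strictly positive vectors.
>
> Schedule a set $X\in\mathcal X$ that maximizes $w(X)$.

The objective is strictly convex, and $Rh(w)-\langle w,Q\rangle\ge h(w)$. Hence the minimizer exists and is unique. Setting the gradient to zero gives

$$Q_l\le R\sum_{e\ni l}\frac{w_l}{|w_e|}\qquad\text{for every } l. \tag{3}$$

**Theorem 1.** *Under LNMW the following hold.*

*(a) If the arrivals are $(\sigma,\epsilon)$-bounded, then for all $l$ and $t$,*

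$$Q_l(t)\le 40\,\Delta^3(\Delta+1)^2(\sigma+1)/\epsilon^2 .$$

*(b) If the arrival vectors are i.i.d. and bounded, with mean in $(1-\epsilon)\Lambda$ for some $\epsilon>0$, then $\sup_t \mathbb E\,Q_l(t)<\infty$ for every $l$.*

We first give the intuition. A vector $z$ for which $\langle z,Q\rangle$ is close to $V(Q)$ describes a bottleneck. There may be many bottlenecks, some involving very few links. By (3), each of them is nearly parallel to $w$ on the edges that carry most of its weight. The next two lemmas show that one schedule then serves all of them at almost the best possible rate.

**Lemma 1.** *Let $w>0$, and let $X$ maximize $w(X)$. For $z\ge0$, let $\theta_e$ be the angle between $z_e$ and $w_e$, taken as zero if $z_e=0$. Then*

$$m(z)-z(X)\le\sqrt2\sum_e|z_e|\sin\theta_e .$$

*Proof.* Let $S\subseteq E$ and $Y\in\mathcal X$. By locality, $(Y\cap S)\cup(X\setminus\Gamma[S])$ is feasible. Hence $w(Y\cap S)\le w(X\cap\Gamma[S])$.

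Fix $Y$. These inequalities are the conditions of the supply–demand form of Hall's theorem. So there are numbers $f(v,u)\ge0$, nonzero only for $u\in\Gamma[\{v\}]$, such that

$$\sum_u f(v,u)=w_v1_Y(v),\qquad \sum_v f(v,u)\le w_u1_X(u).$$

In particular, $f(v,u)\le\min(w_u,w_v)$, and

$$w_v\big(1_Y(v)-1_X(v)\big)\le\sum_{u\sim v}\big(f(v,u)-f(u,v)\big).$$

Multiply by $z_v/w_v$ and sum over $v$. This gives

$$z(Y)-z(X)\le\sum_{\{u,v\}}\min(w_u,w_v)\left|\frac{z_u}{w_u}-\frac{z_v}{w_v}\right|=\sum_{\{u,v\}}\frac{|z_uw_v-z_vw_u|}{\max(w_u,w_v)},$$

where the sums run over the edges of $H$. Each numerator equals $|z_e||w_e|\sin\theta_e$, and each denominator is at least $|w_e|/\sqrt2$. ∎

**Lemma 2.** *Consider any slot under LNMW. Let $z\ge0$ satisfy $h(z)=1$, and put $\gamma=1-\langle z,Q\rangle/R$. Then*

$$\langle z,D\rangle\ge m(z)-4\sqrt\gamma .$$

*Proof.* By (3), $\sum_e|z_e|\cos\theta_e\ge\langle z,Q\rangle/R=1-\gamma$. Since $\sin^2\theta\le2(1-\cos\theta)$, the Cauchy–Schwarz inequality gives $\sum_e|z_e|\sin\theta_e\le\sqrt{2\gamma}$. By Lemma 1, $z(X)\ge m(z)-2\sqrt\gamma$.

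It remains to bound the service offered to empty queues. Write $z=z'+z''$, where $z'$ is the restriction of $z$ to the nonempty queues. Then $h(z')\ge\langle z',Q\rangle/R=1-\gamma$. Also,

$$|z''_e|^2=|z_e|^2-|z'_e|^2\le2|z_e|\big(|z_e|-|z'_e|\big).$$

Cauchy–Schwarz gives $h(z'')\le\sqrt{2\gamma}$, so $\|z''\|_1\le2\sqrt\gamma$ by (2). Finally, $\langle z,D\rangle\ge z(X)-\|z''\|_1$. ∎

We now prove Theorem 1.

*Proof.* Put $\eta=\epsilon/(\Delta(\Delta+1))$. If $z\ge0$ and $h(z)=1$, then (1) and (2) give

$$\epsilon\, m(z)\ge\eta,\qquad m(z)\le\|z\|_1\le\sqrt2 .$$

(a) Let $K=40(\sigma+1)/\eta^2$. By (2), it suffices to show that $V(Q(t))\le K$ always. Suppose that $t$ is the first time at which this fails. Let $z$ attain $V(Q(t))$, and put $\phi(s)=\langle z,Q(s)\rangle$. We prove by backward induction on $s=t-1,\dots,0$ that

$$\phi(s)>K-\sqrt2(\sigma+1)\quad\text{and}\quad\langle z,D(s)\rangle\ge(1-\epsilon)m(z). \tag{4}$$

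Assume (4) for the slots $s+1,\dots,t-1$. By Definition 1,

$$\phi(t)-\phi(s)\le(1-\epsilon)(t-s)m(z)+\sqrt2\sigma-(t-s-1)(1-\epsilon)m(z)\le\sqrt2(\sigma+1).$$

This is the first inequality in (4). In slot $s$ we have $R\le K+1$, so

$$\gamma\le\frac{1+\sqrt2(\sigma+1)}{K+1}\le\frac{\eta^2}{16}.$$

Lemma 2 now gives the second inequality. At $s=0$, (4) implies $\phi(0)>0$, which contradicts $Q(0)=0$.

(b) Let $\alpha$ bound the arrivals, and let $\lambda$ be their mean. In one slot, $V(Q)$ changes by at most $\sqrt2\alpha$, and so does $\langle z,Q\rangle$ whenever $z\ge0$ and $h(z)=1$.

Fix $n$, and let $z$ attain $V(Q(t+n))$. Throughout $[t,t+n)$ we have $R-\langle z,Q\rangle\le1+2\sqrt2\alpha n$. Hence $4\sqrt\gamma\le\eta/2$ throughout, provided $V(Q(t))$ exceeds a constant depending on $n$. By Lemma 2,

$$V(Q(t+n))-V(Q(t))\le\sqrt2\max_l\big(A_l[t,t+n)-n\lambda_l\big)_+-n\eta/2 .$$

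By the law of large numbers, the right side has mean at most $-1$ for large $n$. A process with bounded increments and drift at most $-1$ above a fixed level has uniformly bounded mean [17]. The result follows. ∎

## V. CONFINING OVERLOADS IN ARBITRARY NETWORKS

Theorem 1(a) does not give a size-independent bound for random arrivals, because the largest burst in the network grows with $N$. We first develop an admission rule that separates such bursts from the remaining traffic (Section V-A). We then combine it with LNMW (Section V-B) and derive the stochastic guarantees (Section V-C).

We use the following constants, which depend only on $\Delta$ and $\epsilon$:

$$M=\lceil 8(\Delta+1)/\epsilon\rceil,\qquad \delta=1/M,\qquad \kappa=(3\Delta M)^{-3M},$$

$$J=M\lceil\log_2(M/\kappa)\rceil,\qquad L=4(J+1),\qquad B=20\Delta^3M^2 .$$

Note that $\delta(\Delta+1)\le\epsilon/8$ and $L=O(M^2\log M)$. By Theorem 1, LNMW keeps every queue at most $B$ under $(1,\epsilon/4)$-bounded arrivals.

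### A. The Admission Rule

Let $a_l$ be the number of packets that arrive at link $l$ in a frame of $W$ slots.

**Definition 3.** A *reference* is any vector $\lambda\in(1-\epsilon)\Lambda$. With respect to a reference:

- A link $l$ is *overloaded* if $a_l>(\lambda_l+\delta)W$.
- A connected set $C$ of links is a *cluster* if at least $|C|/L$ of its links are overloaded.

The rule is not given a reference. Put $\rho=1-\epsilon/2$ and $y_l=\min\{a_l/(\rho W),1\}$. The *shortfall* of a set $S$ is

$$g(S)=\min_{x\in\Lambda}\sum_{l\in S}(y_l-x_l)_+=\max_{w\in[0,1]^S}F(w),\qquad F(w)=\langle w,y\rangle-m(w).$$

Here $w$ is zero outside $S$, and the equality is the minimax theorem.

Call $S$ *congested* if $g(S)>\kappa|S|$. Call it *critical* if it is congested and no set $S\setminus\{l\}$, $l\in S$, is congested. Deleting links one at a time turns any congested set into a critical set, which is nonempty.

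> **ADMIT**
>
> Start with $P=\{l: a_l\le\rho W\}$.
>
> While $(y-\delta\mathbf 1)_+1_P\notin\Lambda$, remove a critical subset from $P$.
>
> Accept the links remaining in $P$, and reject the others.

**Theorem 2.** *For every demand vector $a$, ADMIT is well defined and terminates. Its output has the following properties.*

*(a) $a1_P+\delta W\mathbf 1\in(1-\epsilon/4)W\Lambda$.*

*(b) For every reference, every rejected link belongs to a cluster.*

The proof uses two lemmas. The first finds a congested set. The idea is that a conflict between links of very different weights can be resolved cheaply in favor of the heavier one. Widely separated weight scales therefore decouple.

**Lemma 3.** *If $(y-\delta\mathbf 1)_+1_P\notin\Lambda$, then $P$ contains a congested set.*

*Proof.* Since $\Lambda$ is convex and closed downward, some $w\ge0$ satisfies $\langle w,(y-\delta\mathbf 1)_+1_P\rangle>m(w)$. Restrict $w$ to $\{l\in P:y_l>\delta\}$. Then

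$$F(w)>\delta\|w\|_1 .$$

Let $\beta=3\Delta M$, and give each link in the support of $w$ the level $\lfloor\log_\beta w_l\rfloor$. Delete the residue class of levels modulo $3M$ that has the least weight. This weight is at most $\delta\|w\|_1/3$.

The remaining links form bands $S_1,S_2,\dots$, each covering $3M-1$ consecutive levels. Weights within a band differ by a factor less than $\beta^{3M-1}$. Weights in different bands differ by a factor greater than $\beta$.

Choose a maximum weight feasible subset of each band, and delete from it the links adjacent to a heavier band. The total weight deleted is at most $(\Delta/\beta)\|w\|_1=\delta\|w\|_1/3$. By locality, the union of what remains is feasible. Hence

$$m(w)\ge\sum_j m(w1_{S_j})-\delta\|w\|_1/3 .$$

Since $y\le\mathbf 1$, it follows that

$$\sum_jF(w1_{S_j})\ge F(w)-2\delta\|w\|_1/3>\delta\|w\|_1/3 .$$

Thus some band $S$ satisfies $F(w1_S)>\delta w(S)/3$. Rescale $w1_S$ so that its largest entry is one. All its entries on $S$ then exceed $\beta^{1-3M}$, so

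$$g(S)>(\delta/3)\beta^{1-3M}|S|\ge\kappa|S|.\qquad∎$$

The second lemma locates critical sets. A part of a critical set that contains no overloaded link can contribute to the shortfall only through its boundary. This forces geometric decay of the weights away from the overloaded links.

**Lemma 4.** *For every reference, every link of a critical set belongs to a cluster.*

*Proof.* Fix a reference $\lambda$, and let $O$ be the set of overloaded links. By (1), the vector $x^*=(\lambda+2\delta\mathbf 1)/\rho$ lies in $\Lambda$. Moreover,

$$y_v\le x^*_v-\delta\qquad\text{for }v\notin O. \tag{5}$$

Let $S$ be critical, and let $w\in[0,1]^S$ attain $g(S)$.

*Step 1: every weight exceeds $\kappa$.* Setting $w_v$ to zero decreases $F$ by at most $w_v$. Therefore

$$\kappa(|S|-1)\ge g(S\setminus\{v\})\ge g(S)-w_v>\kappa|S|-w_v .$$

*Step 2: sets without overloads have heavy boundaries.* Let $Z\subseteq S\setminus O$, and put $T=\Gamma[Z]\cap S$. By locality,

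$$m(w)\ge m(w1_{S\setminus T})+m(w1_Z)\ge m(w1_{S\setminus T})+\langle w1_Z,x^*\rangle .$$

By optimality, $F(w)\ge F(w1_{S\setminus T})$. Combining these inequalities with (5), we obtain

$$0\le\langle w1_T,y\rangle-\langle w1_Z,x^*\rangle\le w(T\setminus Z)-\delta w(Z). \tag{6}$$

*Step 3: few links are far from the overloads.* Fix $l\in S$, and let $S'$ be its component in $H[S]$. Put $O'=O\cap S'$ and $n=|O'|$. If $n=0$, then (6) with $Z=S'$ contradicts Step 1. So $n\ge1$.

Let $d(v)$ be the distance from $v$ to $O'$ within $S'$, and let $\mu_j$ be the weight of $\{v\in S':d(v)\ge j\}$. Apply (6) with $Z=\{v\in S':d(v)\ge j+1\}$. This gives $\delta\mu_{j+1}\le\mu_j-\mu_{j+1}$.

For $j=0$ the right side is $w(O')\le n$, so $\mu_1\le Mn$. Since $(1+\delta)^M\ge2$, we obtain

$$\mu_{J+1}\le(1+\delta)^{-J}Mn\le\kappa n .$$

By Step 1, at most $n$ links of $S'$ have $d(v)>J$.

*Step 4: connecting the overloads.* Call the links of $O'$, and the links with $d(v)>J$, *roots*. There are at most $2n$ roots. Assign each root to itself, and every other link of $S'$ to a nearest member of $O'$. Each link is then joined to its root by a path of at most $J+1$ links.

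Declare two roots adjacent if some links assigned to them are adjacent. Since $S'$ is connected, this graph on the roots has a spanning tree, with at most $2n-1$ edges. Each tree edge is realized by two of the paths above.

Let $C$ be the union of these paths and the path from $l$ to its root. Then $C$ is connected, contains $l$ and $O'$, and has at most $(4n-1)(J+1)\le Ln$ links. So $C$ is a cluster. ∎

We now prove Theorem 2.

*Proof.* By Lemma 3, a critical subset exists whenever one is requested. Each removal shrinks $P$, so the rule terminates. At termination,

$$a1_P+\delta W\mathbf 1\le\rho W(y-\delta\mathbf 1)_+1_P+2\delta W\mathbf 1 .$$

By (1), the right side lies in $(\rho+\epsilon/4)W\Lambda$. This proves (a).

A link with $a_l>\rho W$ is overloaded for every reference, and is by itself a cluster. Every other rejected link lies in a critical set, so (b) follows from Lemma 4. ∎

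ADMIT needs only polynomially many linear programs over $\Lambda$, because the proof of Lemma 3 is constructive. By the equivalence of optimization and separation [18], it runs in polynomial time whenever maximum weight schedules can be found in polynomial time. Primary interference on an arbitrary topology is an example.

The conclusion of Theorem 2(b) cannot be replaced by "within a bounded distance of an overloaded link." For large fixed $\Delta$, there are graphs of arbitrarily large girth in which every independent set has fewer than $N/3$ vertices [19]. Give every link the demand $W/3$, and take $\epsilon\le1/3$. Any rule whose accepted demand lies in $W\Lambda$ must reject some link $l$. But the vector that equals $1/3$ on a large tree-shaped ball around $l$, and zero elsewhere, is a reference. With respect to it, all overloaded links are far from $l$.

### B. The Policy and Its Pathwise Guarantee

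Let $W\ge MB$ be a multiple of $M$. Divide time into frames of $W$ slots, numbered from zero, and let $a(n)$ be the arrivals in frame $n$. The policy maintains a virtual queue of *tokens* at each link. We refer to it as AAS($W$).

> **ADMIT-AND-SCHEDULE($W$)**
>
> At the end of frame $n$, apply ADMIT to $a(n)$, obtaining $P(n)$. Set $G(n)=a(n)1_{P(n)}+\delta W\mathbf 1$.
>
> In the $j$th slot of frame $n+1$, give link $l$ exactly $\lfloor jG_l(n)/W\rfloor-\lfloor(j-1)G_l(n)/W\rfloor$ tokens.
>
> Choose the schedules by running LNMW on the token queues. A scheduled link transmits its oldest packet, if it has one.

An accepted link thus receives tokens for all its new packets. Every link also receives a small allowance, which clears packets rejected earlier. To track those packets, define $U_l(-1)=0$ and

$$U_l(n)=\big(U_l(n-1)+a_l(n)1_{\{l\notin P(n)\}}-\delta W\big)_+. \tag{7}$$

**Theorem 3.** *Under AAS($W$), for every arrival sequence, every link $l$ and every slot $t$ in frame $n$,*

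$$\tau_l(t)\le4W+U_l(n)/\delta .$$

*In particular, $\tau_l(t)\le4W$ if each of the frames $0,\dots,n$ has a reference for which $l$ belongs to no cluster.*

For example, suppose that at most $k$ links are overloaded in each frame, by arbitrary amounts. Then any link that is always at distance at least $Lk$ from them delivers all its packets within $4W$ slots.

*Proof.* Assign the token rate $G(n)/W$ to each slot of frame $n+1$. By Theorem 2(a), these rates lie in $(1-\epsilon/4)\Lambda$. The cumulative number of tokens at a link is the integer part of its cumulative rate. Hence the tokens are $(1,\epsilon/4)$-bounded, and every token queue is at most $B$. So in any interval, the number of slots in which $l$ is scheduled is at least the number of tokens it receives, minus $B$.

Suppose that a packet which arrived at $l$ by slot $t$ is still waiting at the end of frame $n'\ge n+1$. Let $s\le t$ be the last slot with $Q_l(s)=0$, and let it lie in frame $i$.

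The queue is nonempty throughout frames $i+1,\dots,n'$. Every packet transmitted in those frames arrived in frames $i,\dots,n$. Therefore

$$\sum_{j=i}^{n'-1}G_l(j)-B<\sum_{j=i}^n a_l(j).$$

Substituting for $G_l(j)$ and using (7), we obtain

$$(n'-1-n)\delta W<B+\sum_{j=i}^n\big(a_l(j)1_{\{l\notin P(j)\}}-\delta W\big)\le B+U_l(n).$$

Since $B\le\delta W$, this gives $n'-n<2+U_l(n)/(\delta W)$.

For the largest such $n'$, all the packets in question leave by the end of frame $n'+1$. Hence $\tau_l(t)\le(n'+2-n)W$. If there is no such $n'$, then $\tau_l(t)\le2W$. This proves the bound.

Under the final hypothesis, Theorem 2(b) shows that $l$ has never been rejected, so $U_l(n)=0$. ∎

### C. Random Arrivals

Put

$$p_0=\big(e^{-\alpha M}/(12\Delta^2)\big)^L .$$

**Theorem 4.** *Consider AAS($W$).*

*(a) Suppose the arrivals are $(\alpha,\epsilon)$-independent and $W\ge\frac12\alpha^2M^2\ln(1/p_0)$. Then for every link $l$, slot $t$ and $k\ge0$,*

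$$P\big(\tau_l(t)>(4+k)W\big)\le2e^{-k}. \tag{8}$$

*One may take $W=O\big(\alpha^3\Delta^6\epsilon^{-5}\log(\Delta/\epsilon)\big)$.*

*(b) Suppose instead that the arrivals are independent across links and slots, and that their mean vectors lie in $(1-\epsilon)\Lambda$. Suppose that $\mathbb E A_v(t)^{1+r}\le c$ for all $v$ and $t$, where $0<r\le1$, and that $W^r\ge8cM^{1+r}/p_0$. Then (8) holds for every link whose own arrivals are at most $\alpha$ per slot.*

The intuition is that a cluster of size $s$ requires $s/L$ simultaneous overloads. Only exponentially many connected sets of size $s$ contain a given link, whatever the value of $N$. So each link is rarely rejected, and its allowance absorbs the rejections.

*Proof.* In each frame, take as reference the average of the conditional mean vectors $\lambda(t)$ over that frame. Let $O$ be the set of overloaded links, and let $\mathcal F$ be the history before the frame. We first show that

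$$P(S\subseteq O\mid\mathcal F)\le p_0^{|S|}\qquad\text{for all }S\subseteq E. \tag{9}$$

In case (a), conditional independence and Hoeffding's lemma give, for each slot and each $\xi>0$,

$$\mathbb E\Big[\exp\Big(\xi\sum_{v\in S}(A_v(t)-\lambda_v(t))\Big)\,\Big|\,\text{past}\Big]\le\exp(\xi^2\alpha^2|S|/8).$$

If $S\subseteq O$, these centered sums total more than $\delta W|S|$ over the frame. Taking $\xi=4\delta/\alpha^2$ bounds the probability of this by $\exp(-2\delta^2W|S|/\alpha^2)$. This proves (9).

In case (b), we use the von Bahr–Esseen inequality [20]: for independent centered variables $Y_i$ and $0<r\le1$,

$$\mathbb E\Big|\sum_iY_i\Big|^{1+r}\le2\sum_i\mathbb E|Y_i|^{1+r}.$$

Each link is therefore overloaded with probability at most $8cW/(\delta W)^{1+r}\le p_0$. Independence gives (9).

Now fix a link $l$ whose arrivals are at most $\alpha$ per slot. A connected set of size $s$ containing $l$ is traced by a walk of $2(s-1)$ steps from $l$. So there are at most $\Delta^{2s}$ such sets, and each has $2^s$ subsets. Put $q=e^{-\alpha M}/3$. By Theorem 2(b) and (9),

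$$P(l\text{ is rejected}\mid\mathcal F)\le\sum_{s\ge1}\big(2\Delta^2p_0^{1/L}\big)^s=\sum_{s\ge1}(q/2)^s\le q .$$

Let $I$ be the increment in (7), divided by $\delta W$. It equals $-1$ if $l$ is accepted, and is always at most $\alpha M-1$. Hence

$$\mathbb E[e^I\mid\mathcal F]\le e^{-1}(1+qe^{\alpha M})\le\tfrac12 .$$

It follows from (7) that

$$\mathbb E\,e^{U_l(n)/(\delta W)}\le1+\tfrac12\,\mathbb E\,e^{U_l(n-1)/(\delta W)} .$$

By induction, the left side is at most $2$. Markov's inequality and Theorem 3 now give (8).

Finally, $\ln(1/p_0)=O(\alpha M^3\log M)$ and $MB=20\Delta^3M^3$. This gives the stated order of $W$ in (a). ∎

## VI. AN INFORMATION(1) POLICY FOR STATIONARY TRAFFIC

We now assume pairwise interference and fixed rates. A long-run version of our guarantee can then be obtained with one bit of communication per link per slot. The links search for a periodic schedule of period $T=MB$, which exists by Theorem 1.

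**Lemma 5.** *For every integer vector $b\in(1-\epsilon/2)T\Lambda$, there are $T$ feasible schedules that contain each link $l$ at least $b_l$ times.*

*Proof.* Let $T_1=\lceil(1-\epsilon/4)T\rceil$. Then $b/T_1\in(1-\epsilon/4)\Lambda$. Release $b$ tokens evenly over $T_1$ slots, as in AAS, and run LNMW. At most $B$ tokens remain at each link. A coloring of $H$ clears them in $(\Delta+1)B$ further slots, and

$$T-T_1\ge\epsilon T/4-1\ge(\Delta+1)B.\qquad∎$$

> **CLAIM-AND-RETRY**
>
> Time is divided into frames of $T$ slots. Link $l$ keeps its empirical arrival rate $\hat\lambda_l$, an integer $b_l$ that is initially zero, and a set $S_l$ of $\min(b_l,T)$ positions in the frame.
>
> In each slot, the link announces whether the current position is in $S_l$. It transmits if the position is in $S_l$ and no neighbor claims it. If a neighbor also claims it, the link records a clash.
>
> At the end of a frame, if $b_l\notin[T(\hat\lambda_l+\delta),T(\hat\lambda_l+3\delta)]$, the link resets $b_l$ to $\lceil T(\hat\lambda_l+2\delta)\rceil$. After a reset or a clash, it redraws $S_l$ uniformly at random.

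The set $S_l$ can be drawn one position at a time. Each slot then needs only the OR of the neighbors' bits and a constant number of arithmetic operations. No common random numbers are used.

**Theorem 5.** *Assume pairwise interference. Suppose the arrival vectors are i.i.d., with entries at most $\alpha$ and mean $\lambda\in(1-\epsilon)\Lambda$. Under CLAIM-AND-RETRY, with probability one, every link satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}Q_l(t)\le2T+\alpha M/2 .$$

*Proof.* After a reset, another reset requires $\hat\lambda_l$ to move by at least $1/T$. Since $\hat\lambda_l\to\lambda_l$, each $b_l$ is eventually constant, and its final value satisfies

$$T(\lambda_l+\delta)\le b_l\le T(\lambda_l+3\delta).$$

By (1) and Lemma 5, there are target sets $S_l^*$ of these sizes that are disjoint for adjacent links.

Condition on the arrivals, and consider the frames after the last reset. Every clash involves a link that does not hold its target set. With probability at least $2^{-TN}$, all clashing links draw their target sets, and the number of links off target decreases. So any $N$ consecutive frames end all clashes with probability at least $2^{-TN^2}$. Hence the clashes almost surely stop, and the sets $S_l$ are fixed from then on.

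Put $b^0=\lceil T(\lambda_l+\delta)\rceil\le T$ and $Z_n=(Q_l(nT)-b^0)_+$. With $a_l(n)$ denoting the arrivals in frame $n$, we eventually have

$$Z_{n+1}\le\big(Z_n+a_l(n)-b^0\big)_+ .$$

The increments are i.i.d., with mean at most $-\delta T$ and variance at most $\alpha T$. By Kingman's bound [21], a reflected random walk with negative drift has stationary mean at most its increment variance divided by twice the absolute drift. So the long-run average of $Z_n$ is at most $\alpha M/2$.

During frame $n$ we have $Q_l\le Z_n+b^0+a_l(n)$, and $a_l(n)$ has mean at most $T$. The result follows. ∎

This search may take time exponential in $N$ or worse. Unlike Theorems 1(a), 3 and 4, Theorem 5 gives no size-independent guarantee at a fixed time.

## VII. CONCLUSION

For single-hop traffic that has bounded bursts, or is bounded and independent across links, bounded interference degree alone permits any fraction $1-\epsilon$ of the maximum throughput region with per-link guarantees independent of the network size. The network need not admit a partition into small components.

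Several questions remain. We have not optimized the exponents of $\Delta$ and $1/\epsilon$. We do not know whether Theorem 4 holds under arbitrary dependence across links, or whether a policy that does not know $\epsilon$ can attain it. We have not treated multi-hop sessions.
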